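# A Short Proof of the Envelope and Convergence Theorems for Convex-Concave Min-Max Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a min-max Stackelberg game, the leader's action restricts the actions open to the follower. Goktas and Greenwald solve such games by descending along the gradient of the follower's Lagrangian, and they derive their convergence theorem from a subdifferential envelope theorem. We give short proofs, under the same hypotheses, from one compactness argument and a two-line inequality. The convergence theorem holds in full and needs no envelope theorem. The envelope formula is false as printed: its union over multipliers must be an intersection. We prove the exact formula and determine when the printed one is right. Our counterexample also stalls their nested algorithm, whose claimed rates we recover with a randomized variant. We end with an application to Fisher markets.

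## 1 Introduction

Min-max problems describe decisions taken against an adversary. In robust optimization and in market equilibrium, the decision also determines what the adversary may do. The result is a *min-max Stackelberg game*,
$$\min_{x\in X}V(x),\qquad V(x)=\max_{y\in Y:\ g(x,y)\ge 0}f(x,y).$$
If the *value function* $V$ is convex, the leader can minimize it by the subgradient method. The difficulty is to obtain a subgradient.

The natural candidate is $h=\nabla_xL$, where $L(x,y,\lambda)=f(x,y)+\langle\lambda,g(x,y)\rangle$ is the follower's Lagrangian. Let $Y^*(x)$ be the set of best responses to $x$, and $\Lambda^*(x)$ the set of optimal multipliers. The main result of Goktas and Greenwald (2021), cited below as GG, has two parts. Their envelope theorem [GG, Theorem 4.1] asserts that
$$\partial V(x)=\operatorname{conv}\{h(x,y,\lambda):y\in Y^*(x),\ \lambda\in\Lambda^*(x)\}.\tag{1}$$
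Their convergence theorem [GG, Theorem 4.2] states that descent along $h$ reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, up to an average gradient error. The first part needs a correction before it can be proved.

**Example 1.1.** Let $X=[-1,1]$, $Y=[-2,0]\times[0,1]$, $f(x,y)=y_1+xy_2$ and $g(x,y)=x-y_1$. Then
$$V(x)=\min\{x,0\}+\max\{x,0\}=x.$$
All the hypotheses of GG hold, with Slater point $y=(-2,0)$. At $x=0$ we have $Y^*=\{0\}\times[0,1]$, $\Lambda^*=[0,1]$ and $h=y_2+\lambda$. So the right side of (1) is $[0,2]$, while $\partial V(0)=\{1\}$.

Now start descent at $x=0$ with $y=(0,0)$ and $\lambda=0$. Since $h=0$, the leader never moves. Projected gradient ascent does not move $y$ either. The payoff stays at $0$, although the value of the game is $-1$. Hence the guarantee for nested gradient descent [GG, Theorem 4.3], which has no error term, also fails for an admissible choice of multipliers.

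The example suggests the correction. For fixed $\lambda$, the values of $h$ fill $[\lambda,\lambda+1]$, and the *intersection* of these intervals is $\{1\}$.

### 1.1 Contributions

We prove the convergence theorem with its original hypotheses, error term and rate (Theorem 4.3). Under the same hypotheses we compute $\partial V$ at every point of $X$ (Theorem 4.1). This gives (1) at every interior point where it is true, which includes almost every point (Corollary 4.2).

The simplification is to study the set of all optimal triples $(x,y,\lambda)$ before studying $V$. Once the multipliers are normalized, this set is cut out of a compact set by closed conditions that do not mention $V$. That observation replaces the usual separate arguments for continuity of the feasible set, continuity of $V$, boundedness of multipliers and hemicontinuity of solutions. Convergence then follows from a telescoping sum, and the envelope formula from one limit in a two-line inequality.

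These proofs use only separation of convex sets, the mean value theorem and elementary facts about convex functions. They do not use the maximum theorem, a minimax theorem, Danskin's theorem or the subdifferential rule for a pointwise maximum.

As a supplement, Theorem 4.4 removes the error term by randomizing the leader's queries. It attains every rate claimed in GG, but with a modified algorithm.

| Game | Exact oracle calls | Gradient steps, $f$ smooth |
|---|---|---|
| strongly convex, strongly concave | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1}\log\varepsilon^{-1})$ |
| strongly convex, concave | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |
| convex, strongly concave | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log\varepsilon^{-1})$ |
| convex, concave | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-3})$ |

*Table 1: Cost of the two versions of Algorithm 2. Convexity refers to $V$, and concavity to $f(x,\cdot)$. Constants depend on the game, and in the last column also on the dimension.*

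### 1.2 Related Work

Danskin (1966) differentiated value functions whose feasible set is fixed. For moving constraints, the min-max formula for the directional derivative goes back to Gol'shtein (1972) and Hogan (1973).

The closest proof to ours, and the simplest earlier correct one we know, is that of Milgrom and Segal (2002, Theorem 5 and Corollary 5). The inequality in Lemma 3.3 is theirs, as is its use to trap a difference quotient. They also rely on the saddle-point theorem for concave programs, a separate bound on the multipliers, and continuity theorems for maxima and saddle sets. Here Lemma 3.2 does all of that work, using the normalization of John (1948).

Marimon and Werner (2021) develop the envelope theorem for non-unique solutions and multipliers. As we recall it, their treatment includes intersection formulas for convex and concave value functions. We claim no novelty for the form of Theorem 4.1.

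Bolte, Pauwels and Traoré (2026, Example 2.7) exhibit a Lagrangian gradient that is not a subgradient. Their example has a non-convex inner problem on an unbounded set, so it lies outside the hypotheses of GG. For definable programs they show that such failures occur only on a null set. The integral formula of Milgrom and Segal is an earlier result of this kind.

For games with coupled constraints and non-convex $V$, see Tsaknakis, Hong and Zhang (2021) on hardness, and Lu and Mei (2023) and Cao et al. (2026) on stationary points.

Our telescoping estimate is classical (Shor, 1985), with the weights of Lacoste-Julien, Schmidt and Bach (2012) in the strongly convex case. The nested version of Algorithm 2 is an instance of randomized smoothing (Flaxman, Kalai and McMahan, 2005; Gasnikov et al., 2022).

## 2 Preliminaries

**Notation.** Norms are Euclidean. We write $\Pi_X$ for projection onto $X$, and $D>0$ for a bound on the diameter of $X$.

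**Mathematical Definitions.** For $V$ convex on a convex set $X$, the subdifferential and the normal cone at $x\in X$ are
$$\partial V(x)=\{p:V(z)\ge V(x)+\langle p,z-x\rangle\ \ \forall z\in X\},\qquad N(x)=\{p:\langle p,z-x\rangle\le0\ \ \forall z\in X\}.$$
At interior points $N(x)=\{0\}$. We call $V$ *$\mu$-strongly convex* if $V-\frac\mu2\|\cdot\|^2$ is convex, and we allow $\mu=0$. In that case
$$V(x)-V(z)\le\langle p,x-z\rangle-\tfrac\mu2\|x-z\|^2\qquad(p\in\partial V(x),\ z\in X).\tag{2}$$
A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz.

### 2.1 Min-Max Stackelberg Games

A game consists of sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, an objective $f$, and constraints $g=(g_1,\dots,g_d)$. A *$\delta$-best response* to $x$ is a point $y\in Y$ with $g(x,y)\ge0$ and $f(x,y)\ge V(x)-\delta$. Thus $Y^*(x)$ is the set of $0$-best responses. The optimal (KKT) multipliers are the same for every best response, and form the set
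$$\Lambda^*(x)=\{\lambda\in\mathbb R^d_+:L(x,y',\lambda)\le V(x)\ \ \forall y'\in Y\}.$$

**Definition 2.1.** A pair $(x,y)\in X\times Y$ is an *$(\varepsilon,\delta)$-Stackelberg equilibrium* if $y$ is a $\delta$-best response to $x$ and $f(x,y)\le\inf_XV+\varepsilon$.

## 3 Assumptions and Existence

We work throughout under [GG, Assumption 3.3], including the continuity of $f$ and $g$ that their proofs also use.

**Assumption 3.1.**

1. $X$ and $Y$ are non-empty, compact and convex.
2. $f,g_1,\dots,g_d$ and their gradients in $x$ are continuous on $X\times Y$.
3. (Slater) For each $x\in X$, some $y\in Y$ has $g_k(x,y)>0$ for all $k$.
4. $V$ is convex.
5. $f,g_1,\dots,g_d$ are concave in $y$.

Two lemmas carry the argument. Neither uses Part 4. The proofs for this section and the next are in the appendices.

**Lemma 3.2 (Compactness).** *The sets $Y^*(x)$ and $\Lambda^*(x)$ are non-empty for every $x\in X$, and*
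$$S=\{(x,y,\lambda):x\in X,\ y\in Y^*(x),\ \lambda\in\Lambda^*(x)\}$$
*is compact.*

Since $f(x,y)=V(x)$ on $S$, minimizing $f$ over $S$ gives an exact Stackelberg equilibrium. Fix any minimizer $x^*$ of $V$ and put $V^*=V(x^*)$. By the lemma, we can also fix $G>0$ with $\|h\|\le G$ on $X\times Y\times\bigcup_x\Lambda^*(x)$.

The second lemma pairs a best response at one point with a multiplier at another.

**Lemma 3.3 (Exchange).** *Let $x,x'\in X$, $y\in Y^*(x)$ and $\lambda'\in\Lambda^*(x')$. For some $\xi$ on the segment $[x,x']$,*
$$V(x')-V(x)\ge\langle h(\xi,y,\lambda'),\,x'-x\rangle.$$

In particular, $V$ is $G$-Lipschitz. Being convex and Lipschitz, it extends to a finite convex function on $\mathbb R^n$, so $\partial V(x)\ne\emptyset$ throughout $X$.

## 4 First-Order Methods and the Envelope Theorem

For $\lambda\in\Lambda^*(x)$, define the compact convex set
$$C_\lambda(x)=\operatorname{conv}\{h(x,y,\lambda):y\in Y^*(x)\}.$$

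**Theorem 4.1 (Subdifferential Envelope Theorem).** *At every $x\in X$,*
$$\partial V(x)=\bigcap_{\lambda\in\Lambda^*(x)}\big(C_\lambda(x)+N(x)\big).$$

**Corollary 4.2.** *At an interior point $x$ of $X$, the inclusion $\subseteq$ in (1) always holds. Equality holds if and only if $C_\lambda(x)$ is the same for all $\lambda\in\Lambda^*(x)$. This is so if the multiplier is unique or the best response is unique. It is also so for almost every $x$: outside a null set, $h(x,\cdot,\cdot)$ equals $\nabla V(x)$ on all of $Y^*(x)\times\Lambda^*(x)$.*

We turn to the algorithm of GG, numbering its iterates from $1$.

> **Algorithm 1: Max-Oracle Gradient Descent.** Start at $x_1\in X$. For $t=1,\dots,T$:
>
> 1. Obtain any $\delta$-best response $y_t$ to $x_t$ and any $\lambda_t\in\Lambda^*(x_t)$.
> 2. Set $q_t=h(x_t,y_t,\lambda_t)$ and $x_{t+1}=\Pi_X(x_t-\eta_tq_t)$.
>
> Return the pair $(x_t,y_t)$ with the least value of $f$.

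We treat two step-size regimes together. Each has weights $w_1,\dots,w_T$ that sum to $1$, and a rate $R_T(H)$, where $H$ bounds $\|q_t\|$.

- **Convex ($\mu=0$).** The steps $\eta_t>0$ are arbitrary, $w_t\propto\eta_t$, and
$$R_T(H)=\frac{D^2+H^2\sum_{t\le T}\eta_t^2}{2\sum_{t\le T}\eta_t}.$$
The choice $\eta_t=D/(H\sqrt T)$ gives $R_T(H)=DH/\sqrt T$.
- **Strongly convex ($\mu>0$).** Here $V$ is $\mu$-strongly convex, $\eta_t=2/(\mu(t+1))$, $w_t\propto t$, and $R_T(H)=2H^2/(\mu(T+1))$.

**Theorem 4.3 (Convergence).** *Choose any subgradients $p_t\in\partial V(x_t)$, and put*
$$\bar e_T=\sum_{t\le T}w_t\,\|q_t-p_t\|\,\|x_t-x^*\|.$$
*Algorithm 1 returns an $(R_T(G)+\bar e_T,\delta)$-Stackelberg equilibrium. In particular:*

1. *If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $R_T(G)\to0$.*
2. *With $\eta_t=D/(G\sqrt T)$, an $(\varepsilon+\bar e_T,\delta)$-Stackelberg equilibrium is reached at $T=\lceil(DG/\varepsilon)^2\rceil$. In the strongly convex regime, $T=\lceil 2G^2/(\mu\varepsilon)\rceil$ suffices.*
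3. *If $\delta=0$ and each $\Lambda^*(x_t)$ is a singleton, one can take $\bar e_T=0$.*

The convex cases of Parts 1 and 2 are [GG, Theorem 4.2]. Its printed statement writes the limit as an equality with $T$ free on the right, and quantifies over $T^*\le T$. We read it as its own proof does, as an upper bound on the best of $T$ iterates. The error term cannot be dropped even when $\delta=0$: in Example 1.1, both $\bar e_T$ and the optimality gap equal $1$.

Corollary 4.2 suggests avoiding the bad points by querying at random. We may assume that $X$ contains an axis-parallel cube $Q$ of side $s>0$, after passing to orthonormal coordinates on its affine hull.

> **Algorithm 2: Perturbed Gradient Descent.** Start at $x_1\in X$ and fix $\theta\in(0,1]$. For $t=1,\dots,T$:
>
> 1. Draw $z_t$ uniformly from the cube $Q_t=(1-\theta)x_t+\theta Q\subseteq X$.
> 2. Compute $y_t$ and $q_t$ in one of two ways.
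>    - *Oracle version.* Obtain any $(y_t,\lambda_t)\in Y^*(z_t)\times\Lambda^*(z_t)$ and set $q_t=h(z_t,y_t,\lambda_t)$.
>    - *Nested version.* Let $z_t^{i-},z_t^{i+}$ be the ends of the chord of $Q_t$ through $z_t$ in coordinate direction $i$. Compute $\delta$-best responses $y_t$ to $z_t$ and $y_t^{i\pm}$ to $z_t^{i\pm}$. Set $q_{t,i}=\big(f(z_t^{i+},y_t^{i+})-f(z_t^{i-},y_t^{i-})\big)/(\theta s)$.
> 3. Set $x_{t+1}=\Pi_X(x_t-\eta_tq_t)$.
>
> Return the pair $(z_t,y_t)$ with the least value of $f$.

**Theorem 4.4.** *Let $\varepsilon\in(0,\frac12)$. With the parameters given in Appendix C, Algorithm 2 has the costs in Table 1 and the following guarantees.*

1. *The oracle version returns an $(\varepsilon,0)$-Stackelberg equilibrium with probability $1$.*
2. *If $f$ is $\ell$-smooth in $y$, the nested version returns an $(\varepsilon,\varepsilon)$-Stackelberg equilibrium with probability at least $\frac12$.*

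In Part 2, keeping the output with least $f$ from $k$ independent runs lowers the failure probability to $2^{-k}$. As in GG, a gradient step includes projection onto the follower's feasible set.

## 5 An Economic Application: Fisher Markets

The obstacle in Example 1.1 does not arise in homothetic Fisher markets. Suppose there is one unit of each good. Buyer $i$ has a budget $b_i>0$ and a continuous utility $u_i\ge0$ on non-negative bundles, homogeneous of degree one and not identically zero. The game of GG has prices $x$, bundles $y_i\ge0$, constraints $\langle x,y_i\rangle\le b_i$, and objective
$$f(x,y)=\sum_jx_j+\sum_ib_i\log u_i(y_i).$$

Let $x,x'$ be positive price vectors, and let $y$ be affordable at $x$ with positive utilities. Scaling each $y_i$ by $b_i/\langle x',y_i\rangle$ makes it affordable at $x'$. Since $\log r\le r-1$,
$$V(x')\ge f(x',y)-\sum_i\big(\langle x',y_i\rangle-b_i\big)\ge f(x,y)+\Big\langle\mathbf 1-\sum_iy_i,\ x'-x\Big\rangle.$$
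For exact demands, this is the known fact that excess supply is a subgradient of $V$ (Cheung, Cole and Devanur, 2013).

Now run tâtonnement, that is, descent along excess supply, projected onto a compact convex set $X$ of positive prices. Excess supplies are then bounded by some $H$. Taking $x'=x^*$ above and applying inequality (5) of Appendix C gives $\min_tf(x_t,y_t)\le\min_XV+R_T(H)$. No error term appears, even if the demands are only $\delta$-best responses.

## 6 Conclusion

Compactness of the optimal triples gives existence of equilibria and the convergence bound. One exchange inequality then gives the subdifferential of the value function. A Lagrangian gradient can fail to be a subgradient, but only on a null set, which random queries avoid. We leave open whether a deterministic nested method attains the rates of Table 1 with dimension-free constants.

## A Proofs for Section 3

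**Proof of Lemma 3.2.** Let $\Delta$ be the unit simplex in $\mathbb R\times\mathbb R^d$. Let $F$ be the set of $(x,y,\alpha,\beta)\in X\times Y\times\Delta$ such that $g(x,y)\ge0$ and
$$\alpha\big(f(x,y')-f(x,y)\big)+\langle\beta,g(x,y')\rangle\le0\qquad\text{for all }y'\in Y.\tag{3}$$
These conditions are closed, so $F$ is compact. Taking a Slater point for $y'$ shows that $\alpha>0$ on $F$. Taking any feasible $y'$ then shows that $y\in Y^*(x)$, so (3) says that $\beta/\alpha\in\Lambda^*(x)$. Conversely, each $(x,y,\lambda)\in S$ gives a point of $F$ by normalizing $(1,\lambda)$. Thus $S$ is the image of $F$ under the continuous map $(x,y,\alpha,\beta)\mapsto(x,y,\beta/\alpha)$, and is compact.

Given $x$, the feasible set is non-empty and compact, so a best response $y$ exists. The set
$$\{(a,b):a\le f(x,y')-f(x,y)\text{ and }b\le g(x,y')\text{ for some }y'\in Y\}$$
is convex by concavity, and it misses the open positive orthant because $y$ is optimal. A hyperplane separating the two gives $(\alpha,\beta)\in\Delta$ satisfying (3). Hence $\Lambda^*(x)\neq\emptyset$. ∎

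**Proof of Lemma 3.3.** We have $V(x')\ge L(x',y,\lambda')$ because $\lambda'\in\Lambda^*(x')$. We have $V(x)=f(x,y)\le L(x,y,\lambda')$ because $g(x,y)\ge0$. Subtract, and apply the mean value theorem to $L(\cdot,y,\lambda')$. ∎

## B Proof of the Envelope Theorem

**Proof of Theorem 4.1.** Fix $v$ in the cone $K=\mathbb R_+(X-x)$. The directional derivative $V'(x;v)$ exists by convexity. Choose $t_j\downarrow0$ and triples $(x+t_jv,y_j,\lambda_j)\in S$. By compactness, we may assume that they converge to some $(x,\bar y,\bar\lambda)\in S$.

Let $y\in Y^*(x)$ and $\lambda\in\Lambda^*(x)$ be arbitrary. Apply Lemma 3.3 to $(y,\lambda_j)$ and, with the two points interchanged, to $(y_j,\lambda)$. Dividing by $t_j$ and passing to the limit gives
$$\langle h(x,y,\bar\lambda),v\rangle\le V'(x;v)\le\langle h(x,\bar y,\lambda),v\rangle.$$
Therefore $V'(x;v)=\min_{\lambda\in\Lambda^*(x)}\max_{c\in C_\lambda(x)}\langle c,v\rangle$, with the minimum attained at $\bar\lambda$.

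By convexity, $p\in\partial V(x)$ if and only if $\langle p,v\rangle\le V'(x;v)$ for all $v\in K$. Equivalently, for every $\lambda\in\Lambda^*(x)$,
$$\langle p,v\rangle\le\max_{c\in C_\lambda(x)}\langle c,v\rangle\qquad\text{for all }v\in K.\tag{4}$$
By continuity we may replace $K$ by its closure $\overline K$, which is the polar cone of $N(x)$. The closed convex set $C_\lambda(x)+N(x)$ has support function equal to the right side of (4) on $\overline K$, and to $+\infty$ elsewhere. By separation, (4) says exactly that $p\in C_\lambda(x)+N(x)$. ∎

**Proof of Corollary 4.2.** At an interior point, the two sides of (1) are $\bigcap_\lambda C_\lambda(x)$ and $\operatorname{conv}\bigcup_\lambda C_\lambda(x)$. This gives the inclusion, the criterion for equality, and the case of a unique multiplier. If the best response is unique, each $C_\lambda(x)$ is a single point. These points coincide because $\partial V(x)\ne\emptyset$.

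For the last claim, fix a coordinate vector $e$ and a line parallel to it. By convexity, the partial derivative $\partial_eV$ exists at all but countably many points of $X$ on this line. At each point $x$ where it exists, choose one triple $(x,y_x,\lambda_x)\in S$ with $\langle h(x,y_x,\lambda_x),e\rangle\ne\partial_eV(x)$, if there is one.

No chosen triple is a limit of other chosen triples. Otherwise Lemma 3.3, applied in both directions, would force the corresponding difference quotients of $V$ to converge to $\langle h(x,y_x,\lambda_x),e\rangle$. So the chosen triples form a discrete subset of a Euclidean space, which is countable.

Let $B_e$ be the set of $x\in X$ where $\langle h(x,\cdot,\cdot),e\rangle$ is not constant on $Y^*(x)\times\Lambda^*(x)$. We have shown that $B_e$ meets each line parallel to $e$ in a countable set. It is measurable: since $S$ is compact, the points where the oscillation is at least $1/k$ form a compact set. By Fubini's theorem, $B_e$ is null.

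At an interior point outside the $n$ sets $B_e$, the function $h(x,\cdot,\cdot)$ takes a single value on the optimal pairs. By Theorem 4.1 this value is the only subgradient, so it is $\nabla V(x)$. ∎

## C Convergence Proofs for Section 4

**Proof of Theorem 4.3.** Consider any sequence $x_{t+1}=\Pi_X(x_t-\eta_tq_t)$ with $\|q_t\|\le H$, and put $r_t=\|x_t-x^*\|$. Projection is non-expansive, so
$$\langle q_t,x_t-x^*\rangle\le\frac{r_t^2-r_{t+1}^2}{2\eta_t}+\frac{\eta_tH^2}{2}.$$
In the convex regime, multiply by $\eta_t$ and sum. In the strongly convex regime, subtract $\frac\mu2r_t^2$, multiply by $t$ and sum; the $t$-th term on the right is then at most $\frac\mu4\big(t(t-1)r_t^2-(t+1)t\,r_{t+1}^2\big)+H^2/\mu$. Both sums telescope, and give
$$\sum_{t\le T}w_t\Big(\langle q_t,x_t-x^*\rangle-\tfrac\mu2r_t^2\Big)\le R_T(H).\tag{5}$$

For Algorithm 1 we may take $H=G$. By feasibility of $y_t$, inequality (2) and Cauchy–Schwarz,
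$$f(x_t,y_t)-V^*\le V(x_t)-V^*\le\langle q_t,x_t-x^*\rangle-\tfrac\mu2r_t^2+\|q_t-p_t\|\,r_t.$$
Averaging with the weights $w_t$ gives $\min_tf(x_t,y_t)\le V^*+R_T(G)+\bar e_T$. Each $y_t$ is a $\delta$-best response, so the main claim follows. Parts 1 and 2 follow from the formulas for $R_T$. In Part 3, Theorem 4.1 allows $p_t=q_t$. ∎

**Proof of Theorem 4.4.** Put
$$M=D(G+\mu D+\sqrt n),\qquad\theta=\min\{1,\varepsilon/(4M)\},\qquad\delta=\min\{\varepsilon,s\theta^2\}.$$
Let $H=G$ in the oracle version and $H=\sqrt n\,(G+1)$ in the nested version. Choose the steps and $T$ so that $R_T(H)\le\varepsilon/4$. This needs $T=O(\varepsilon^{-2})$, or $T=O(\varepsilon^{-1})$ if $\mu>0$.

Given the past, $z_t$ is uniform on $Q_t$. So almost surely it is an interior point of $X$ outside the null set of Corollary 4.2, and $p_t=\nabla V(z_t)$ has norm at most $G$. Since $\|z_t-x_t\|\le\theta D$, inequality (2) at $z_t$ gives
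$$V(z_t)-V^*\le\langle p_t,x_t-x^*\rangle-\tfrac\mu2r_t^2+\theta D(G+\mu D).\tag{6}$$
In the oracle version, $q_t=p_t$ almost surely. Part 1 follows from (5) and (6).

In the nested version, $q_{t,i}$ is within $\delta/(\theta s)\le\theta$ of $\big(V(z_t^{i+})-V(z_t^{i-})\big)/(\theta s)$. As $V$ is $G$-Lipschitz, this gives $\|q_t\|\le H$. The same quotient is the mean of $\partial_iV$ over the chord, so by Fubini's theorem it has the same conditional expectation as $p_{t,i}$. Hence $\|\mathbb E[q_t-p_t\mid\text{past}]\|\le\theta\sqrt n$. Taking expectations in (5) and (6),
$$\mathbb E\big[\min_tV(z_t)-V^*\big]\le R_T(H)+\theta M\le\varepsilon/2.$$
By Markov's inequality, $\min_tf(z_t,y_t)\le\min_tV(z_t)\le V^*+\varepsilon$ with probability at least $\frac12$. Each $y_t$ is an $\varepsilon$-best response because $\delta\le\varepsilon$.

It remains to count inner steps. We use two standard bounds for maximizing a concave $\ell$-smooth function over a compact convex set of diameter at most $D_Y$.

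- The accelerated method of Nesterov (2005, Section 3) keeps its iterates feasible and has error at most $2\ell D_Y^2/k^2$ after $k$ steps.
- If the function is $\nu$-strongly concave, projected gradient ascent with step $1/\ell$ has error at most $\frac\ell2D_Y^2(1-\nu/\ell)^k$ after $k\ge1$ steps (Beck, 2017, Theorem 10.29).

Since $\delta=\Theta(\varepsilon^2)$, each of the $(2n+1)T$ inner problems takes $O(\varepsilon^{-1})$ steps, or $O(\log\varepsilon^{-1})$ under strong concavity. This gives Table 1. ∎
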